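\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{times,enumerate,amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Stab}{Stab}

\newtheorem{theorem}{Theorem}[section]
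\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Sums of gradient-sparse vectors]{The complexity of estimating a sum of gradient-sparse vectors: one, two and three trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xu, Fan and Negahban estimate a gradient-sparse vector in polynomial time from any loss that is well conditioned at a constant multiple $\kappa$ of the true sparsity. Their conditions are stated for sums of vectors on two trees, and they identify such sums at the same statistical rate. We ask whether they also make such sums computable, and find that the answer changes twice with the number of trees. For two trees, no constant $\kappa$ suffices under the Unique Games Conjecture. For three trees, recovery is NP-hard when $\kappa$ is any power of $\log p$, where $p$ is the dimension. These lower bounds use randomized reductions and place no restriction on the form of the estimate. They hold without noise, with restricted condition number arbitrarily close to one, and with only one linear measurement missing. In contrast, we recover a sum on two trees exactly when $m$ noiseless measurements are missing and $\kappa \geq C(m+\log p)$. As a consequence of the lower bounds, the restricted isometry property for a dictionary does not imply that the signal can be recovered efficiently.
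\end{abstract}

\maketitle

\section{Introduction}

A parameter is often the sum of several piecewise-constant effects, each with its own notion of adjacency. An additive model with step-function components is one example, since each covariate sorts the observations along a different line. Units that are cross-classified by two hierarchies, such as region and industry, give another.

Let $T_1,\ldots,T_d$ be trees on $\{1,\ldots,p\}$, and let $\|\nabla_T\btheta\|_0$ count the edges $(i,j)$ of $T$ with $\theta_i \neq \theta_j$. Our parameter space is
\begin{equation}\label{eq:model}
\cM(S)=\big\{\btheta^1+\cdots+\btheta^d:\ \|\nabla_{T_j}\btheta^j\|_0 \leq S \text{ for each } j\big\}.
\end{equation}
The goal is to estimate $\btheta^* \in \cM(s^*)$ in Euclidean norm. We do not ask for its components, which need not be identifiable.

The tree-projected gradient descent (tree-PGD) algorithm of Xu, Fan and Negahban \cite{XFN} treats a single component. It attains
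\begin{equation}\label{eq:rate}
\|\htheta-\btheta^*\|_2^2 \leq C \cdot \frac{s^*}{n}\log\Big(1+\frac{p}{s^*}\Big)
\end{equation}
from $n$ samples in polynomial time. The loss must be strongly convex and smooth, with a small noise gradient, on vectors of gradient-sparsity $\kappa s^*$. The factor $\kappa$, which we call the \emph{slack}, is a constant. Tree-PGD may change its tree between iterations, so these conditions are formulated on sums $K_1+K_2$ of subspaces from two different trees. The union of these sums is exactly (\ref{eq:model}) with $d=2$, and an exhaustive search over $\cM(s^*)$ attains (\ref{eq:rate}) under the same conditions. This suggests a question:
\begin{quote}
\emph{If the parameter itself lies in $K_1+K_2$, or in a sum over more trees, do these conditions still permit estimation in polynomial time? How much slack is needed?}
\end{quote}

We show that they do not, already for noiseless linear measurements $\y=\A\btheta^*$ where $\A$ is nearly an isometry on $\cM(\kappa s^*)$. When the kernel of $\A$ has bounded positive dimension and the trees are line graphs, we separate three cases:
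\begin{center}
\medskip
\begin{tabular}{|l|l|l|}
\hline
Trees & Slack that suffices & Slack that does not suffice, unless $\NP=\RP$\\
\hline
One & a constant \cite{XFN} & \\
Two & $O(\log p)$ & any constant (under the Unique Games Conjecture)\\
Three & & any power of $\log p$\\
\hline
\end{tabular}
\medskip
\end{center}
In the hard cases, an efficient algorithm cannot even return a vector with a small fixed correlation with $\btheta^*$, although the data determine $\btheta^*$ exactly.

\subsection{Related literature}\hfill

{\bf Recovery by projection: } Iterative methods recover a signal in a union of subspaces from a restricted isometry, if they are given an exact or approximate projection onto that union \cite{Blumensath,HIS}. For a redundant dictionary, the isometry condition is the D-RIP of \cite{CENR}. The convex program in \cite{CENR} needs the analysis coefficients of the signal to be compressible. The greedy methods of \cite{DNW,GN} apply to any signal with a sparse representation, but they assume a near-optimal projection. Sums of two models can be handled when the models are incoherent \cite{HB}, which two trees need not be. These results leave open whether some other efficient algorithm succeeds under the isometry condition alone. Work on additive models with total-variation penalties \cite{PWS,ST} concerns direct measurements, to which our lower bounds do not apply.

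{\bf Computational lower bounds: } Sparse solutions of linear systems are hard to find, even approximately \cite{Natarajan,ABSS,FKT}, and projection onto a cosparse set is NP-hard \cite{TGP}. Zhang, Wainwright and Jordan \cite{ZWJ} proved a computational gap in prediction error for estimators that return a sparse vector. All of these results constrain the form of the output. For unconstrained predictors, \cite{BDT} gives evidence of a quadratic gap in sample size, based on an average-case conjecture about sparse PCA. See \cite{KKMR} for algorithms that tolerate some ill-conditioning.

{\bf Our contributions: } To our knowledge, Theorem \ref{thm:main} is the first result showing that a restricted isometry in signal space does not suffice for efficient recovery by any algorithm. It rests on worst-case assumptions, and its model consists only of step functions in two or three orders. Our reductions start from known ones. We use the linear system of \cite{ABSS} for three trees. For two trees we use the noise test behind the hardness of cut problems \cite{KKMO,KV,CKKRS}; see also \cite{OWZ} for equations over the integers. The new steps are to produce an explicit vector that is either in the model or nearly orthogonal to a much larger model, and to build a near-isometry that cannot tell several such vectors apart. The algorithm for two trees combines region growing \cite{GVY} with iterative reweighting \cite{Clarkson}.

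\section{Cycle-elimination algorithm for two trees}\label{sec:algorithm}

In this section $d=2$, and we observe $\y=\A\btheta^*$ with $\dim\ker\A=m$. Throughout the paper we take $p \geq 3$. The algorithm alternates two steps:
\begin{enumerate}
\item Take any solution of the current linear system, and test whether it is a sparse sum.
\item If the test rejects it, add a random equation that this solution violates and $\btheta^*$ probably satisfies.
\end{enumerate}

\subsection{Graph construction}

Let $H$ have vertices $(i,1)$ and $(i,2)$ for $1 \leq i \leq p$. Place $T_1$ on the first copy and $T_2$ on the second, and call their edges \emph{tree edges}. Join $(i,2)$ to $(i,1)$ by an edge called \emph{rung} $i$. For an oriented cycle $C$ of $H$, let $h_C(\btheta)$ be the sum of $\pm\theta_i$ over its rungs. The sign is $+$ when rung $i$ is crossed from $(i,2)$ to $(i,1)$.

\begin{lemma}\label{lem:cycles}
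Let $F$ be a set of tree edges. Then $\btheta=\btheta^1+\btheta^2$ with each $\nabla_{T_j}\btheta^j$ supported in $F$ if and only if $h_C(\btheta)=0$ for every cycle $C$ of $H-F$. It suffices to check the fundamental cycles of a spanning forest of $H-F$.
\end{lemma}

\subsection{Sparsity test}

We use the region-growing lemma \cite{GVY} in the following form. Suppose that a graph on $2p$ vertices has nonnegative edge lengths with sum at most $\lambda$. Then one can delete $O(\lambda\log p)$ edges of positive length, in polynomial time, so that each remaining component has a rooted spanning tree of depth at most $1/4$ in these lengths.

Given $\btheta$ and $\lambda \geq 1$, assign weight 1 to every tree edge. Repeat the following $\lceil \lambda\log_2(2p)\rceil$ times.
\begin{enumerate}
\item Give the tree edges lengths that are proportional to their weights and sum to $\lambda$. Give the rungs length 0.
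\item Starting from $H$, delete the edges longer than $1/2$, and apply region growing.
\item If $h_C(\btheta)=0$ for every fundamental cycle $C$ of the remaining graph, stop and accept $\btheta$. Otherwise record one such cycle with $h_C(\btheta) \neq 0$, and double the weights of its tree edges.
\end{enumerate}

\begin{lemma}\label{lem:test}
If the test accepts, then $\btheta \in \cM(C_0\lambda\log p)$ for an absolute constant $C_0$. Otherwise each tree edge lies on at most a fraction $3/\lambda$ of the recorded cycles.
\end{lemma}

\subsection{Elimination and total complexity}

Set $\lambda=12s^*\lceil (m+1)/\log p\rceil$. A \emph{trial} starts from the system $\A\btheta=\y$. It computes a solution by Gaussian elimination and runs the test. If the test accepts, that solution is the output. If not, the trial draws a uniformly random recorded cycle $C$, appends the equation $h_C(\btheta)=0$, and repeats. The trial is abandoned if the system becomes inconsistent. We run up to $2p$ independent trials.

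Each new equation excludes the current solution, so a trial makes at most $m+1$ tests. The new equations have coefficients in $\{0,\pm 1\}$. For rational input with $s^* \leq p$, the running time is therefore polynomial.

\section{Main theorem}

We first extend Definition 3.2 of \cite{XFN} from two trees to $d$ trees.

\begin{definition}[cRSC and cRSS]
A subspace of level $S$ is a sum $K=K_1+\cdots+K_d$, where $K_j$ consists of the vectors whose gradient on $T_j$ is supported in a fixed set of at most $S$ edges. A loss $\cL$ has cut-restricted strong convexity and smoothness at level $S$, with constants $\alpha,L>0$, if
\[\frac{\alpha}{2}\|\btheta'-\btheta\|_2^2 \leq \cL(\btheta')-\cL(\btheta)-\langle \nabla\cL(\btheta),\btheta'-\btheta\rangle \leq \frac{L}{2}\|\btheta'-\btheta\|_2^2\]
whenever $\btheta$ and $\btheta'$ lie in a common subspace of level $S$.
\end{definition}

\begin{definition}
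Let $\kappa \geq 2$ and $\delta \in (0,1)$. An instance $(T_1,\ldots,T_d,s^*,\A,\y)$ with rational $\A,\y$ is {\bf $(\kappa,\delta)$-admissible} if $\y=\A\btheta^*$ for a nonzero $\btheta^* \in \cM(s^*)$, and
\begin{equation}\label{eq:iso}
(1-\delta)\|\btheta\|_2^2 \leq \|\A\btheta\|_2^2 \leq (1+\delta)\|\btheta\|_2^2 \quad \text{for all } \btheta \in \cM(\kappa s^*).
\end{equation}
Its {\bf corank} is $\dim\ker\A$.
\end{definition}

Condition (\ref{eq:iso}) says that the loss $\frac12\|\y-\A\btheta\|_2^2$ has cRSC and cRSS at level $\kappa s^*$, with $\alpha=1-\delta$ and $L=1+\delta$. The gradient of this loss vanishes at $\btheta^*$, so the projected gradient bound of \cite{XFN} holds with $\Phi=0$. Since $\kappa \geq 2$, the vector $\btheta^*$ is unique. For one line graph and a large enough constant $\kappa$, Theorem 3.5 of \cite{XFN} recovers it to any inverse-polynomial relative accuracy, at any corank.

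\begin{definition}\label{def:hard}
Recovery is {\bf hard} for $(d,\kappa,\delta)$ if $\NP=\RP$ follows from a randomized polynomial-time algorithm for either task below. The algorithm must succeed with probability at least $2/3$ on each $(\kappa,\delta)$-admissible instance with $d$ line graphs that meets the stated restriction.
\begin{enumerate}[(i)]
\item For corank one and $\|\A\|_{\mathrm{op}}^2 \leq 2$, return $\htheta \in \R^p$ with $\|\htheta-\btheta^*\|_2^2<\frac12\|\btheta^*\|_2^2$.
\item For corank at most $5/\delta^2$, return $\htheta \in \R^p$ with $\langle \htheta,\btheta^*\rangle>\delta\|\htheta\|_2\|\btheta^*\|_2$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Fix any $\delta \in (0,1)$.
\begin{enumerate}[(a)]
\item Let $d=2$ and $\kappa \geq C(m+\log p)$, for an absolute constant $C$. On every $(\kappa,\delta)$-admissible instance of corank $m$, the algorithm of Section \ref{sec:algorithm} returns $\btheta^*$ with probability at least $2/3$. It never returns a different vector.
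\item Let $d=2$. Under the Unique Games Conjecture, recovery is hard for every constant $\kappa$.
\item Let $d=3$. Recovery is hard for $\kappa=(\log p)^c$, for every constant $c>0$. For $\kappa=\exp((\log p)^\beta)$ with $\beta \in (0,1)$, a polynomial-time algorithm for either task in Definition \ref{def:hard} would solve $\NP$ in randomized quasi-polynomial time.
\end{enumerate}
\end{theorem}

Part (b) shows that Theorem 3.5 of \cite{XFN} does not extend to $\btheta^* \in K_1+K_2$, whichever efficient algorithm replaces tree-PGD. Part (a) shows that, at bounded corank, the slack in (b) cannot be raised beyond order $\log p$. Parts (a) and (c) together separate two trees from three.

\subsection{Proof overview}

Part (a) holds because a recorded cycle is unlikely to meet any of the $2s^*$ edges on which the components of $\btheta^*$ change. Parts (b) and (c) rest on the following lemma. A \emph{block} is a finite coordinate set with $d$ line graphs on it and a nonzero vector $\bu$ with entries in $\{0,1\}$.

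\begin{lemma}\label{lem:key}
Fix an integer $r \geq 1$ and constants $\eps \in (0,1)$ and $c \geq 1$. In each setting below, an algorithm maps $r$ Boolean formulas of length at most $N$ to an integer $s \geq 1$ and $r$ blocks. Their vectors $\bu_1,\ldots,\bu_r$ have equal norms. If formula $k$ is satisfiable, then $\bu_k \in \cM(s)$. If it is not, then
\begin{equation}\label{eq:no}
|\langle \bu_k,\btheta\rangle| \leq 3\eps\,\|\bu_k\|_2\|\btheta\|_2 \quad \text{for all } \btheta \in \cM(\kappa_0 s).
\end{equation}
Here $\cM$ refers to the line graphs of block $k$. The settings are:
\begin{enumerate}
\item $d=2$ and $\kappa_0=c$, in polynomial time, assuming the Unique Games Conjecture;
\item $d=3$ and $\kappa_0=(\log N)^c$, in polynomial time;
\item $d=3$ and $\kappa_0=\exp((\log N)^c)$, in time $\exp(O((\log N)^{c+1}))$.
\end{enumerate}
\end{lemma}

The lemma exploits cancellation between components, which cannot occur on one tree. Most entries of $\bu_k$ are zero. A sum that correlates with $\bu_k$ must nearly vanish on these entries, and this forces its components to solve a system of linear equations.

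To pass to estimation, take two formulas of which exactly one is satisfiable, and place their blocks end to end. Normalize $\bu_1,\bu_2$ to unit length, and choose $\A$ with
\[\A^\top\A=\I+\bu_1\bu_2^\top+\bu_2\bu_1^\top.\]
Then $\A\bu_1=\A\bu_2$, so we can write down $\y$ without knowing which vector is $\btheta^*$. Moreover,
\[\|\A\btheta\|_2^2-\|\btheta\|_2^2=2\langle \bu_1,\btheta\rangle\langle \bu_2,\btheta\rangle.\]
By (\ref{eq:no}), one of the two factors is small on the model, whichever formula is satisfiable. So the instance is admissible, and any estimator reveals the satisfiable formula. Repeating this finds a satisfying assignment one bit at a time.

\section{Examples}

\subsection{Linear regression with Gaussian design}

Suppose that $y_i=\x_i^\top\btheta^*+e_i$ for $i=1,\ldots,n$, with independent $\x_i \sim \N(0,\bSigma)$ and $e_i \sim \N(0,\sigma^2)$, $\sigma>0$. Let $\btheta^* \in \cM(s^*)$, and assume for some $\kappa \geq 2$ and $\delta \in (0,1/2]$ that
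\begin{equation}\label{eq:Sigma}
\big|\btheta^\top\bSigma\btheta-\|\btheta\|_2^2\big| \leq \delta\|\btheta\|_2^2 \quad \text{for all } \btheta \in \cM(\kappa s^*).
\end{equation}
Write $g(S)=S\log(1+p/S)$. The union bound used for Proposition 4.1 of \cite{XFN} gives the statistical benchmark.

\begin{proposition}\label{prop:stat}
For each $k>0$ there is a constant $C$, depending only on $k$ and $d$, with the following property. If (\ref{eq:Sigma}) holds and $n \geq C\delta^{-2}g(\kappa s^*)$, then with probability at least $1-p^{-k}$:
\begin{enumerate}
\item The loss $\frac{1}{2n}\|\y-\X\btheta\|_2^2$ has cRSC and cRSS at level $\kappa s^*$, with $\alpha=(1-\delta)^2$ and $L=(1+\delta)^2$.
\item Its minimizer over $\cM(s^*)$ satisfies $\|\htheta-\btheta^*\|_2^2 \leq C\sigma^2g(s^*)/n$.
\end{enumerate}
\end{proposition}

This bound does not involve the smallest eigenvalue of $\bSigma$. For one line graph, tree-PGD attains it. For sums, the error of an efficient estimator must depend on that eigenvalue. As usual, the estimator reads the samples to polynomially many bits.

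\begin{corollary}\label{cor:gauss}
Take $d=2$ and constant $\kappa$, assuming the Unique Games Conjecture, or take $d=3$ and $\kappa=(\log p)^c$. Fix $\delta \in (0,1/2]$, $a>0$ and a polynomial sample size $n=n(p)$. Consider all instances with line graphs in which $\bSigma$ is known, satisfies (\ref{eq:Sigma}), and has eigenvalues in $[p^{-a},3]$. Unless $\NP=\RP$, no polynomial-time estimator achieves
\[\|\htheta-\btheta^*\|_2^2 \leq \frac{\sigma^2p^a}{1200\,n}\]
with probability at least $3/4$ on all of them.
\end{corollary}

Since $g(s^*) \leq p$, the computational gap exceeds any fixed power of $p$.

\subsection{Compressed sensing with a dictionary}

A matrix $\A$ has the D-RIP of order $k$ with constant $\delta$ if the inequalities (\ref{eq:iso}) hold for every linear combination of $k$ columns of a dictionary $\D$ \cite{CENR}.

\begin{corollary}\label{cor:drip}
Fix $c>0$ and $\delta \in (0,1)$. Suppose that we are given $\D \in \{0,1\}^{p \times 3p}$, an integer $k$, a matrix $\A$ with the D-RIP of order $k(\log p)^c$ and constant $\delta$, and $\y=\A\btheta^*$. Here $\btheta^* \neq 0$ is a combination of $k$ columns of $\D$. Unless $\NP=\RP$, no polynomial-time algorithm returns $\htheta$ with
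\[\|\htheta-\btheta^*\|_2^2<(1-\delta^2)\|\btheta^*\|_2^2\]
with probability at least $2/3$ on every such input.
\end{corollary}

The projection assumption in \cite{DNW,GN} therefore cannot simply be removed, even by a different algorithm.

\section{Discussion}

Restricted convexity and smoothness govern both the statistical and the computational difficulty of estimating one gradient-sparse vector. For a sum of two or more, they govern only the statistical difficulty.

The lower bounds concern Euclidean error, for a design that is chosen together with the trees and is degenerate in a few directions outside the model. They make no claim about prediction error, or about designs that are well conditioned on all of $\R^p$.

Our picture for two trees is incomplete in two respects. The lower bound is conditional and leaves a gap between constant and logarithmic slack. The algorithm requires noiseless data, and its slack grows with the corank. We do not know whether polylogarithmic slack suffices for two trees with arbitrary corank, or with a general loss.

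\appendix

\section{Correctness of the algorithm}

\begin{proof}[Proof of Lemma \ref{lem:cycles}]
Put $\psi(i,1)=\theta^1_i$ and $\psi(i,2)=-\theta^2_i$. A splitting as in the lemma is the same as a function $\psi$ on the vertices of $H$ with increment $\theta_i$ along rung $i$, and increment 0 along each tree edge outside $F$. If such a $\psi$ exists, then its increments sum to zero around every cycle of $H-F$. Conversely, the prescribed increments define $\psi$ along a spanning forest. Every other edge has the correct increment when its fundamental cycle has $h_C(\btheta)=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Step 2 deletes at most $2\lambda+O(\lambda\log p)$ edges, and no rung. So the first claim follows from Lemma \ref{lem:cycles}.

A fundamental cycle has length at most $\frac14+\frac14+\frac12=1$. It therefore carries at most a fraction $1/\lambda$ of the total weight. After $J=\lceil \lambda\log_2(2p)\rceil$ iterations, the total weight is at most $2p(1+1/\lambda)^J$. An edge on $j$ recorded cycles has weight $2^j$, so
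\[j \leq \log_2(2p)+(J/\lambda)\log_2 e \leq 3J/\lambda. \qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Write $b=\lceil (m+1)/\log p\rceil$, so that $\lambda=12s^*b$. Any output $\btheta$ has $\A(\btheta-\btheta^*)=0$. For $C$ large enough, Lemma \ref{lem:test} gives
\[\btheta-\btheta^* \in \cM(C_0\lambda\log p+s^*) \subseteq \cM(\kappa s^*).\]
Then (\ref{eq:iso}) implies $\btheta=\btheta^*$.

Let $F^*$ be the set of at most $2s^*$ tree edges on which the components of $\btheta^*$ change. Whenever the test does not accept, the cycle drawn meets $F^*$ with conditional probability at most $6s^*/\lambda=1/(2b)$. If it avoids $F^*$, then $h_C(\btheta^*)=0$ by Lemma \ref{lem:cycles}. In particular, the test must accept $\btheta^*$ itself. For any other current solution, a cycle that avoids $F^*$ keeps $\btheta^*$ in the solution set and lowers the dimension of that set by one. At most $m$ such draws are needed. So a trial succeeds with probability at least $(1-\frac{1}{2b})^m \geq e^{-m/b} \geq 1/p$. All $2p$ trials fail with probability at most $e^{-2}$.
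\end{proof}

\section{Proof of Lemma \ref{lem:key}}

\subsection{From templates to line graphs}

A \emph{template} consists of finite ordered sets $I_1,\ldots,I_d$ and two lists of tuples from $I_1 \times \cdots \times I_d$. The first list holds $M \geq 1$ \emph{main} tuples and the second holds the \emph{ties}. We require every element of $I_j$ to be the $j$th entry of some tie.

\emph{Tables} are functions $f_j:I_j \to \R$ for $j=1,\ldots,d$. They give each tuple the value $f(i_1,\ldots,i_d)=\sum_j f_j(i_j)$. Let $\xi(f)$ be the largest absolute value of a tie. The tables are \emph{$S$-sparse} if each $f_j$ changes value at most $S$ times along $I_j$. We call the template
\begin{itemize}
\item \emph{$s$-complete} if some $s$-sparse tables give value 1 to all main tuples and value 0 to all ties;
\item \emph{$(S,\eps,\Lambda)$-sound} if, for all $S$-sparse tables, at most $\eps^2M$ main tuples have absolute value greater than $\Lambda\xi(f)$.
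\end{itemize}

\begin{lemma}\label{lem:template}
Given a template and $S,\Lambda \geq 1$, one can construct a block with $\|\bu\|_2^2=M\lceil dS/\eps^2\rceil$, in time polynomial in the size of the template and in $S,\Lambda,1/\eps$. If the template is $s$-complete, then $\bu \in \cM(s)$. If it is $(S,\eps,\Lambda)$-sound, then $|\langle \bu,\btheta\rangle| \leq 3\eps\|\bu\|_2\|\btheta\|_2$ for all $\btheta \in \cM(S)$.
\end{lemma}

\begin{proof}
Set $R=\lceil dS/\eps^2\rceil$ and $B=\lceil M\Lambda^2/\eps^2\rceil$. The coordinates form $R$ \emph{rounds}. Each round has one coordinate for each main tuple and $B$ coordinates for each tie. Let $\bu$ be the indicator of the $RM$ main coordinates. The line $T_j$ sorts the coordinates by the $j$th entry of their tuple, then by round, and then arbitrarily. The coordinates with a given $j$th entry and a given round form a nonempty interval of $T_j$, which we call a \emph{cell}.

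Suppose that the template is $s$-complete. Let $\btheta^j$ equal $f_j(i_j)$ at each coordinate with tuple $(i_1,\ldots,i_d)$. Then $\|\nabla_{T_j}\btheta^j\|_0 \leq s$ and $\sum_j\btheta^j=\bu$.

Now suppose that the template is sound, and let $\btheta=\sum_j\btheta^j \in \cM(S)$. Call a round \emph{clean} if, for every $j$, the vector $\btheta^j$ is constant on each cell of $T_j$ in that round. At most $dS$ rounds are not clean. In a clean round $t$, the values on the cells define tables $f^t$. These are $S$-sparse, because $f^t_j$ is a subsequence of $\btheta^j$ along $T_j$. Every tie appears $B$ times in each round, so
\[B\sum_{t \text{ clean}}\xi(f^t)^2 \leq \|\btheta\|_2^2.\]
Call a main coordinate \emph{exceptional} if its round $t$ is not clean, or if its absolute value exceeds $\Lambda\xi(f^t)$. There are at most $dSM+\eps^2RM \leq 2\eps^2\|\bu\|_2^2$ of these. On the other main coordinates, the sum of squares of $\btheta$ is at most
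\[M\Lambda^2\sum_{t \text{ clean}}\xi(f^t)^2 \leq \eps^2\|\btheta\|_2^2.\]
Applying Cauchy--Schwarz to the two groups gives $|\langle \bu,\btheta\rangle| \leq (\sqrt{2}+1)\eps\|\bu\|_2\|\btheta\|_2$.
\end{proof}

\subsection{Three trees}

A \emph{label cover} instance is a bipartite graph $(U,V,E)$ without isolated vertices, with a map $\pi_e:[q] \to [q]$ for each edge. A labeling $\ell:U \cup V \to [q]$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The \emph{value} of the instance is the largest fraction of edges that one labeling satisfies.

For every constant $c \geq 1$, there are reductions from formulas of length at most $N$ to label cover that give value 1 to satisfiable formulas. Unsatisfiable formulas receive value at most
\begin{itemize}
\item $(\log N)^{-c}$, in polynomial time \cite{MR,DS};
\item $\exp(-C(\log N)^c)$ for any chosen constant $C$, in time $\exp(O((\log N)^{c+1}))$ \cite{ALMSS,Raz}.
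\end{itemize}
In settings (2) and (3), we may therefore assume that unsatisfiable formulas have value less than $1/(12\kappa_0)$. Taking disjoint copies of an instance preserves its value. Since $r$ is constant, we may also assume that all $r$ instances have the same number of edges. We set $s=12|E|$.

{\bf The linear system.} Following \cite{ABSS}, introduce variables $z_*$, $z_{u,a}$ and $z_{v,b}$ for $u \in U$, $v \in V$ and $a,b \in [q]$. Introduce also $z_{e,a}$ and $o_{e,a}$ for $e \in E$. For all $v$, all $e=(u,v)$ and all $a,b$, impose
\begin{equation}\label{eq:system}
\sum_{b'} z_{v,b'}=z_*, \qquad \sum_{a' \in \pi_e^{-1}(b)} z_{u,a'}=z_{v,b}, \qquad z_{u,a}=z_{e,a}, \qquad o_{e,a}=0.
\end{equation}
Let $w_0$ be a further variable that stands for zero. Replace each of the first two kinds of equation, say $x_1+\cdots+x_h=x$, by the equations
\[t_{i-1}+x_i=t_i \quad (1 \leq i \leq h), \qquad t_h+w_0=x,\]
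with $t_0=w_0$ and new variables $t_1,\ldots,t_h$. Write the last two kinds as $z_{u,a}+w_0=z_{e,a}$ and $o_{e,a}+w_0=w_0$. List all variables as $w_0,w_1,w_2,\ldots$, with $w_1=z_*$. In this list, put each $o_{e,a}$ directly after $z_{e,a}$, and put each sequence $t_1,\ldots,t_h$ consecutively. Every equation now has the form $w_i+w_j=w_k$.

Suppose that a labeling satisfies all edges. Set $z_*=1$, and let $z_{u,\cdot}$ and $z_{v,\cdot}$ be the indicators of the labels. This determines a solution with values in $\{0,1\}$. Exactly $|V|+|E|$ of the sequences $t_1,\ldots,t_h$ are nonzero, and each of these has a single run of ones. So the list has at most $1+|U|+2|V|+2|E| \leq 6|E|$ runs of ones, and it changes value at most $s$ times.

We next show that, when the value is less than $1/(12\kappa_0)$, sparse approximate solutions have small $z_*$. Suppose that $w_0=0$, that the list changes value at most $\kappa_0s$ times, and that every equation $w_i+w_j=w_k$ holds with error at most $\eta \geq 0$. We claim that
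\begin{equation}\label{eq:robust}
|z_*| \leq 10q^2\eta.
\end{equation}
Assume the contrary. The first two equations of (\ref{eq:system}) hold with error at most $2q\eta$. By the first, each $v$ has a label $\ell(v)$ with $|z_{v,\ell(v)}|>8q\eta$. By the second, for each edge $e=(u,v)$, the set
\[L_u=\{a:|z_{u,a}|>2\eta\}\]
contains an element of $\pi_e^{-1}(\ell(v))$. For $a \in L_u$ we have $|z_{e,a}|>\eta \geq |o_{e,a}|$, so the list changes value directly after $z_{e,a}$. Hence $\sum_{(u,v) \in E}|L_u| \leq \kappa_0s$. Now choose $\ell(u)$ uniformly from $L_u$. By Jensen's inequality, the expected fraction of satisfied edges is at least
\[\frac{1}{|E|}\sum_{(u,v) \in E}\frac{1}{|L_u|} \geq \frac{|E|}{\kappa_0s}=\frac{1}{12\kappa_0}.\]
This contradiction proves (\ref{eq:robust}).

{\bf The template.} Let $I_1=I_2=I_3$ be the index set of the list. The only main tuple is $(1,0,0)$. The ties are $(i,j,k)$ for each equation $w_i+w_j=w_k$, together with $(i,0,i)$ and $(0,i,i)$ for every index $i$.

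For a satisfiable formula, take $f_1=f_2=w$ and $f_3=-w$, where $w$ is the solution above. This shows that the template is $s$-complete. For an unsatisfiable formula, take any $\kappa_0s$-sparse tables and put $w_i=f_3(0)-f_3(i)$. Then
\[w_i+w_j-w_k=f(i,j,k)-f(i,0,i)-f(0,j,j)+f(0,0,0),\]
so (\ref{eq:robust}) applies with $\eta=4\xi(f)$. Since $f(1,0,0)=f(1,0,1)+w_1$, we get $|f(1,0,0)| \leq 41q^2\xi(f)$. Thus the template is $(\kappa_0s,\eps,41q^2)$-sound. Lemma \ref{lem:template} now proves settings (2) and (3). The vectors $\bu_k$ have equal norms because $M=1$ and $s$ is common to all $r$ templates.

\subsection{Two trees}

A \emph{unique game} is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a permutation $\pi_e$ of $[k]$ for each edge. Here we say that $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(v))=\ell(u)$. The Unique Games Conjecture \cite{Khot} asserts that, for every $\zeta>0$, there are a constant $k$ and a polynomial-time reduction from formulas to unique games with the following property. Satisfiable formulas receive value at least $1-\zeta$, and the others receive value at most $\zeta$. By \cite{KR}, we may take the games to be unweighted and regular on the side $U$.

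For uniform $x \in \Z_q^k$, let $x'$ be obtained by resampling each coordinate independently with probability $1/q$. For $g:\Z_q^k \to [0,1]$, write $\Stab(g)=\E[g(x)g(x')]$. Let $\Inf_i^{\leq D}(g)$ be the total squared Fourier weight of $g$ on characters that involve coordinate $i$ and at most $D$ coordinates in all. This quantity is convex in $g$ and at most 1, and its sum over $i$ is at most $D$.

\begin{lemma}\label{lem:moo}
For every $q \geq 2$ and $\eta>0$, there are $D,\tau>0$ with the following property. If $g:\Z_q^k \to [0,1]$ has mean $\mu$ and $\Inf_i^{\leq D}(g) \leq \tau$ for all $i$, then
\[\mu(1-\mu) \leq 3\sqrt{q}\,\big(\mu-\Stab(g)+\eta\big).\]
\end{lemma}

\begin{proof}
Let $G_\phi=G\cos\phi+G'\sin\phi$ for independent standard normal $G,G'$, and choose $t$ with $\P[G \leq t]=\mu$. Put $Q(\phi)=\P[G_0 \leq t<G_\phi]$ and $\phi_0=\arccos(1-1/q) \geq \sqrt{2/q}$. The Majority Is Stablest theorem for product spaces \cite[Theorem 4.4]{MOO} states that, for suitable $D$ and $\tau$,
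\[\Stab(g) \leq \P[G_0 \leq t,\,G_{\phi_0} \leq t]+\eta=\mu-Q(\phi_0)+\eta.\]
The function $Q$ is nondecreasing on $[0,\pi/2]$, and it is subadditive by rotation invariance. Therefore
\[\mu(1-\mu)=Q(\pi/2) \leq \lceil \pi/(2\phi_0)\rceil\, Q(\phi_0) \leq 3\sqrt{q}\,Q(\phi_0). \qedhere\]
\end{proof}

We choose constants in the following order. Take an integer $q$ with $42\kappa_0/\sqrt{q} \leq \eps^2/3$, and then $\eta>0$ with $24\sqrt{q}\,\eta \leq \eps^2/3$. Take $D,\tau$ from Lemma \ref{lem:moo}. Finally take $\zeta \leq 1/(2q)$ with $8D\zeta/\tau^2 \leq \eps^2/3$.

{\bf A graph with marked pairs.} Consider the following experiment. Draw $u \in U$ uniformly, draw two independent edges $e=(u,v)$ and $e'=(u,v')$ at $u$, and draw $(x,x')$ as above. We realize it on a set of $M=|U|\deg(u)^2q^{3k}$ equally likely outcomes, using three uniform elements of $\Z_q^k$ to generate $(x,x')$. By taking disjoint copies, we may assume that $M$ is the same for all $r$ games.

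Define a multigraph $\Gamma$ that contains the vertices $V \times \Z_q^k$. Write $(x \circ \pi)_j=x_{\pi(j)}$ and $\mathbf{1}=(1,\ldots,1)$. For each outcome, add
\begin{itemize}
\item a \emph{test edge} between $(v,x \circ \pi_e)$ and $(v',x' \circ \pi_{e'})$;
\item a new vertex $z$, joined to $(v,x \circ \pi_e+\mathbf{1})$ by a \emph{pendant edge};
\item the \emph{marked pair} $((v,x \circ \pi_e),\,z)$, which is an ordered pair of vertices and not an edge.
\end{itemize}
Then $\Gamma$ has $2M$ edges and at most $2M$ vertices.

\begin{lemma}\label{lem:network}
If the game has value at least $1-\zeta$, then some real function $\psi$ on the vertices of $\Gamma$ changes across at most $3M/q$ edges, and has $\psi(z)-\psi(w)=1$ for every marked pair $(w,z)$. If the game has value at most $\zeta$, then deleting any set of at most $6\kappa_0M/q$ edges disconnects at most $\eps^2M$ marked pairs.
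\end{lemma}

\begin{proof}
Let $\ell$ satisfy at least a fraction $1-\zeta$ of the edges. Define $\psi(v,x)=x_{\ell(v)}$, read as an integer in $\{0,\ldots,q-1\}$. Define $\psi(z)=\psi(w)+1$ for each marked pair $(w,z)$. Then $\psi$ changes across a test edge only if $e$ or $e'$ is unsatisfied, or coordinate $\ell(u)$ is resampled. It changes across a pendant edge only if $\psi(w)=q-1$. The number of changes is at most $(2\zeta+2/q)M \leq 3M/q$.

Now let the value be at most $\zeta$. Take any coloring $\chi:V \times \Z_q^k \to \{0,1\}$, and write $\chi_v=\chi(v,\cdot)$. Define
\[g_u(x)=\E_{e=(u,v)}\big[\chi_v(x \circ \pi_e)\big],\]
and let $\mu_v$ and $\mu_u$ be the means of $\chi_v$ and $g_u$. The fraction of test edges whose ends have different colors is
\[\operatorname{cut}(\chi)=2\,\E_u\big[\mu_u-\Stab(g_u)\big],\]
and each term in this average is nonnegative. Adding $\mathbf{1}$ preserves the uniform distribution, so
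\begin{align*}
\operatorname{shift}(\chi)&:=\P\big[\chi_v(x \circ \pi_e) \neq \chi_v(x \circ \pi_e+\mathbf{1})\big]\\
&\leq 2\,\E_e\big[\min(\mu_v,1-\mu_v)\big] \leq 4\,\E_e\big[\mu_v(1-\mu_v)\big] \leq 4\,\E_u\big[\mu_u(1-\mu_u)\big].
\end{align*}
The last step uses concavity.

Let $\nu$ be the fraction of $u \in U$ with $\Inf_i^{\leq D}(g_u)>\tau$ for some $i$. We bound $\nu$ by the decoding argument of \cite{KKMO}. Label each such $u$ by such an $i$. By convexity, at least a fraction $\tau/2$ of its edges $e=(u,v)$ have $\Inf^{\leq D}_{\pi_e^{-1}(i)}(\chi_v) \geq \tau/2$. Each $\chi_v$ has at most $2D/\tau$ coordinates with influence this large. Label $v$ by a random one of them, if there is any. The expected fraction of satisfied edges is at least $\nu\tau^2/(4D)$, so $\nu \leq 4D\zeta/\tau^2$. Applying Lemma \ref{lem:moo} to the remaining vertices $u$ gives
\begin{equation}\label{eq:shift}
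\operatorname{shift}(\chi) \leq 6\sqrt{q}\,\operatorname{cut}(\chi)+12\sqrt{q}\,\eta+4D\zeta/\tau^2.
\end{equation}

Delete at most $\gamma M$ edges, where $\gamma=6\kappa_0/q$. The remaining test edges divide $V \times \Z_q^k$ into components. Color these components independently and uniformly. Then $\E[\operatorname{cut}(\chi)] \leq \gamma/2$. Also, $2\,\E[\operatorname{shift}(\chi)]$ is the fraction of outcomes in which $(v,x \circ \pi_e)$ and $(v,x \circ \pi_e+\mathbf{1})$ lie in different components. A marked pair can be disconnected only in such an outcome, or if its pendant edge was deleted. By (\ref{eq:shift}), the fraction of disconnected pairs is at most
\[\gamma+6\sqrt{q}\,\gamma+24\sqrt{q}\,\eta+8D\zeta/\tau^2 \leq \eps^2. \qedhere\]
\end{proof}

{\bf The template.} Put $J=4M$ and $s=6JM/q$. Let $I_2$ be the vertex set of $\Gamma$, in any order. Let $I_1$ be a sequence of positions labeled by vertices. It begins with one position $i(w)$ for each vertex $w$. Then, for each edge $\{w,w'\}$, it has a segment of $J+1$ positions labeled alternately by $w$ and $w'$. The ties are the pairs $(i,w)$ in which position $i$ has label $w$. The main tuples are $(i(z),w)$, one for each marked pair $(w,z)$.

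For a satisfiable formula, take $\psi$ from Lemma \ref{lem:network}. Let $f_1$ equal $\psi$ of the label, and let $f_2=-\psi$. All ties have value 0 and all main tuples have value 1. The table $f_1$ changes at most $3JM/q$ times inside segments, and at most $4M=J$ times elsewhere. The table $f_2$ changes at most $2M$ times. So the template is $s$-complete.

For an unsatisfiable formula, take any $\kappa_0s$-sparse tables. Delete an edge of $\Gamma$ if $f_1$ changes at all $J$ steps of its segment. This deletes at most $\kappa_0s/J=6\kappa_0M/q$ edges. For any remaining edge $\{w,w'\}$, the table $f_1$ agrees at a position labeled $w$ and a position labeled $w'$. The ties at these two positions give $|f_2(w)-f_2(w')| \leq 2\xi(f)$. If a marked pair $(w,z)$ is still connected, then it is joined by a path of fewer than $2M$ edges, and so
\[|f(i(z),w)| \leq |f(i(z),z)|+|f_2(w)-f_2(z)| \leq 4M\xi(f).\]
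By Lemma \ref{lem:network}, the template is $(\kappa_0s,\eps,4M)$-sound. Both $M$ and $s$ are common to the $r$ templates. Lemma \ref{lem:template} now proves setting (1), which completes the proof of Lemma \ref{lem:key}. \qed

\section{Proof of Theorem \ref{thm:main}(b) and (c)}

\begin{lemma}\label{lem:merge}
Apply Lemma \ref{lem:key} with $\eps \leq \delta/(3r)$ to $r$ formulas, of which only formula $k^*$ is satisfiable. Without knowing $k^*$, one can construct from the blocks, in time polynomial in their size, a $(\kappa_0/3,\delta)$-admissible instance with $d$ line graphs. It has corank $r-1$, and its solution is $\bu_{k^*}$ extended by zeros. If $r=2$, then $\|\A\|_{\mathrm{op}}^2=2$.
\end{lemma}

\begin{proof}
Take the disjoint union of the blocks, and form $T_j$ by joining their $j$th lines end to end. Extend each $\bu_k$ by zeros, and write $\bar{\bu}_k=\bu_k/\|\bu_k\|_2$. These vectors are orthonormal. Extending a component by zeros adds at most two changes, so $\bu_{k^*} \in \cM(s^*)$ for $s^*=s+2 \leq 3s$. Define
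\[\A=\I+\sum_{k=1}^r(\bar{\bu}_1-\bar{\bu}_k)\bar{\bu}_k^\top, \qquad \y=\bu_1.\]
Since the $\bu_k$ have equal norms, $\A$ is rational and $\A\bu_k=\y$ for every $k$. With $c_k=\langle \bar{\bu}_k,\btheta\rangle$, we have the orthogonal decomposition
\[\A\btheta=\Big(\btheta-\sum_k c_k\bar{\bu}_k\Big)+\Big(\sum_k c_k\Big)\bar{\bu}_1.\]
This gives the corank and the operator norm. It also gives $\|\A\btheta\|_2^2-\|\btheta\|_2^2=\sum_{k \neq l}c_kc_l$.

Let $\btheta \in \cM(\kappa_0s)$. Its restriction $\btheta_{(k)}$ to block $k$ lies in the set $\cM(\kappa_0s)$ of that block. Of any two distinct formulas, at least one is unsatisfiable. So (\ref{eq:no}) gives $|c_kc_l| \leq 3\eps\|\btheta_{(k)}\|_2\|\btheta_{(l)}\|_2$ for $k \neq l$. Summing,
\[\big|\|\A\btheta\|_2^2-\|\btheta\|_2^2\big| \leq 3\eps\Big(\sum_k\|\btheta_{(k)}\|_2\Big)^2 \leq 3\eps r\|\btheta\|_2^2 \leq \delta\|\btheta\|_2^2.\]
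Since $(\kappa_0/3)s^* \leq \kappa_0s$, the instance is admissible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
We first arrange that $\kappa_0 \geq 3\kappa$ for all large $N$. For (b), use setting (1) of Lemma \ref{lem:key} with $\kappa_0=3\kappa$. For $\kappa=(\log p)^c$, use setting (2) with exponent $c+1$; there $\log p=O(\log N)$. For $\kappa=\exp((\log p)^\beta)$, use setting (3) with an exponent $c'$ such that $\beta(c'+1)<c'$; there $\log p=O((\log N)^{c'+1})$.

Valiant and Vazirani \cite{VV} give a randomized polynomial-time reduction from satisfiability to finding the satisfying assignment of a formula that has exactly one. Take such a formula, of length $N$. We find its assignment by pruning prefixes, as in Selman's argument for P-selective sets \cite{Selman}.

Suppose that an algorithm solves task (i), and that we know a prefix of the assignment. Its two one-bit extensions give two restricted formulas, of which exactly one is satisfiable. Run the algorithm on the instance from Lemma \ref{lem:merge}. Since $\|\bu_1-\bu_2\|_2=\sqrt{2}\|\btheta^*\|_2$, a successful output is strictly closer to $\bu_{k^*}$ than to the other vector. A majority vote over $O(\log N)$ runs finds the next bit, with failure probability at most $1/(3N)$.

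Suppose instead that an algorithm solves task (ii). Put $r_0=\lceil 2/\delta^2\rceil$ and $\eps=\delta/(6r_0)$. We maintain a list of at most $r_0$ distinct prefixes of equal length, one of which is correct. Their one-bit extensions give $r \leq 2r_0$ formulas, of which exactly one is satisfiable. The instance from Lemma \ref{lem:merge} has corank at most $2r_0-1 \leq 5/\delta^2$. Run the algorithm on it $O(\log N)$ times. Let each output $\htheta$ vote for every $k$ with $\langle \htheta,\bar{\bu}_k\rangle>\delta\|\htheta\|_2$. By Bessel's inequality, a run casts at most $1/\delta^2$ votes. Keep the extensions that receive a vote in at least half of the runs. There are at most $r_0$ of them, and they include the correct one with probability at least $1-1/(3N)$.

In either case, after at most $N$ stages we check the surviving assignments and find the satisfying one with probability at least $2/3$. The total time is polynomial in settings (1) and (2), and quasi-polynomial in setting (3).
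\end{proof}

\section{Proofs for the examples}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
For an absolute constant $C'$, there are at most $e^{C'dg(S)}$ subspaces of level $S$, and each has dimension at most $C'dg(S)$. Also $g(S) \geq \log p$ for $S \geq 1$. Fix such a subspace $K$. The standard bound on the singular values of a Gaussian matrix shows that, with probability at least $1-2e^{-t^2/2}$,
\[\big|\|\X\btheta\|_2-\sqrt{n}\|\bSigma^{1/2}\btheta\|_2\big| \leq \big(\sqrt{\dim K}+t\big)\|\bSigma^{1/2}\btheta\|_2 \quad \text{for all } \btheta \in K.\]
Take $S=\kappa s^*$, and let $t^2$ be a large multiple of $g(S)$. A union bound and (\ref{eq:Sigma}) prove the first claim.

The error $\htheta-\btheta^*$ lies in a subspace $K$ of level $2s^*$. By optimality of $\htheta$, the norm $\|\X(\htheta-\btheta^*)\|_2$ is at most twice the norm of the projection of $\e=(e_1,\ldots,e_n)$ onto $\X K$. For fixed $K$ and conditionally on $\X$, the latter norm exceeds $\sigma(\sqrt{\dim K}+t)$ with probability at most $e^{-t^2/2}$. A union bound, the first claim and $g(2s^*) \leq 2g(s^*)$ prove the second claim.
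\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gauss}]
We use such an estimator to solve task (i) on a $(\kappa,\delta/2)$-admissible instance $(\A,\y)$. Write $\omega=p^{-a}$. We may assume $\omega \leq \delta/2$, since instances of bounded dimension can be solved by enumeration. Rescale $\y$, and hence $\btheta^*$, so that $\|\y\|_2^2=\sigma^2/(200n\omega)$. By (\ref{eq:iso}),
\[\frac{\sigma^2}{300n\omega} \leq \|\btheta^*\|_2^2 \leq \frac{\sigma^2}{100n\omega}.\]
Draw independent standard Gaussian vectors $\g_i,\g_i'$ and noise variables $e_i$, and set
\[\x_i=\A^\top\g_i+\sqrt{\omega}\,\g_i', \qquad y_i=\g_i^\top\y+e_i.\]
The covariance $\bSigma=\A^\top\A+\omega\I$ satisfies (\ref{eq:Sigma}) and has eigenvalues in $[\omega,3]$. These responses differ from $\x_i^\top\btheta^*+e_i$ only by the term $\sqrt{\omega}\,\langle \g_i',\btheta^*\rangle$. Conditioning on the $\g_i$ and $\g_i'$ shows that the Kullback--Leibler divergence between the simulated sample and the true model is at most $n\omega\|\btheta^*\|_2^2/(2\sigma^2) \leq 1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$. Carrying out the simulation to polynomial precision adds at most $1/100$. So with probability at least $2/3$, the estimator has squared error at most $\sigma^2/(1200n\omega) \leq \|\btheta^*\|_2^2/4$. Theorem \ref{thm:main} then gives $\NP=\RP$.
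\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:drip}]
Take a $((\log p)^{c+1},\delta)$-admissible instance with three line graphs. Let the columns of $\D$ be the indicators of the nonempty initial segments of the three lines. Then $\btheta^*$ is a combination of $k=3(s^*+1) \leq 6s^*$ columns. Conversely, any combination of $S$ columns lies in $\cM(S)$. So $\A$ has the D-RIP of order $k(\log p)^c$ once $\log p \geq 6$, and smaller instances can be solved by enumeration. Finally, $\|\htheta-\btheta^*\|_2^2<(1-\delta^2)\|\btheta^*\|_2^2$ implies
\[2\langle \htheta,\btheta^*\rangle>\|\htheta\|_2^2+\delta^2\|\btheta^*\|_2^2 \geq 2\delta\|\htheta\|_2\|\btheta^*\|_2.\]
The algorithm would thus solve task (ii), and Theorem \ref{thm:main}(c) applies.
\end{proof}

\end{document}
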